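# An infeasible interior-point method for linear optimization with an iteration bound polynomial in the circuit size and $\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infeasible interior-point methods in the framework of Roos, where some optimal pair satisfies $\|x^*+s^*\|_\infty\le\zeta$ for a known $\zeta$. Suppose that all circuits, or all cocircuits, of the constraint matrix have at most $k$ elements. We give a deterministic method that needs $O(k^5\log^{11}(10n))$ inner iterations per digit of accuracy, in exact real arithmetic. An inner iteration is a linear system or a few matrix products and costs $O(n^3\log^3(10n))$ operations. No decomposition of the matrix is used. Each main iteration halves the barrier parameter and consists of a full Newton feasibility step, a sequence of new correction steps, and one full Newton centering step. The bound improves on the $O(n)$, $O(\sqrt n)$ and $\tilde O(\sqrt{\mathrm{rank}})$ bounds when $k$ is small, and it is polylogarithmic in $n$ when $k$ is. For general matrices it gives no improvement.

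**Keywords** Linear programming, Infeasible interior-point method, Full-Newton step, Circuits, Polynomial complexity

## 1. Introduction

We deal with the linear optimization problem
$$(\mathrm P)\quad \min\{c^Tx: Ax=b,\ x\ge0\}$$
and its dual
$$(\mathrm D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$.

Roos [15] introduced an infeasible interior-point method (IIPM) with full Newton steps that needs $O(n)$ iterations per digit of accuracy. Later versions change the constant [16]. Bouali [3] takes the feasibility direction from a parametric class of kernel functions and states the bound
$$17\sqrt2\,n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon},\tag{1}$$
where $r_b^0$ and $r_c^0$ are the initial residuals.

Smaller bounds are known for other methods. The self-dual embedding needs $O(\sqrt n)$ iterations per digit [21], and the weighted method of Lee and Sidford needs $\tilde O(\sqrt m)$ [11].

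For structured problems one hopes to do better still. The barrier parameter in [5] grows with the number of scenarios of a stochastic program, and [12] removes this dependence under a probabilistic assumption. The closest worst-case result we know is that of Cslovjecsek et al. [8]. They solve problems of treedepth $d$ exactly in parallel time $\log^{O(2^d)}n$, by a recursion over a given decomposition.

In this paper the parameter is the size of the circuits. A *circuit* of $A$ is a minimal dependent set of columns. A *cocircuit* is a minimal support of a nonzero vector in the row space. If either kind has at most $k$ elements, we replace the factor $17\sqrt2\,n$ in (1) by $O(k^5\log^{11}(10n))$ (Theorem 11). Short circuits are known to force a nested structure of depth $O(k^2)$ [9], but a recursion over that structure costs a logarithmic factor or more at each level. To our knowledge, no bound polynomial in $k$ and $\log n$ was known for iterations of polynomial cost.

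One may always take $k\le\min\{m,n-m\}+2$. Up to logarithms, the new bound is the smallest of the general bounds above when $k\le\min\{m,n-m\}^{1/10}$. The gain is in the number of sequential iterations, and we claim none in total arithmetic. Most inner iterations are matrix products rather than Newton steps.

Several ideas are borrowed.

- First-order methods with an $\ell_\infty$ preconditioner come from Sherman's work on flows [19, 20]. The preconditioner is an analogue of an oblivious routing [13].
- The entrywise absolute value of a projection was studied for graphs in [18].
- The counting argument in Section 4.1 is in the spirit of Clarkson's reweighting [6] and of blocking flows in shallow networks [7].
- Refinement through residual problems and piecewise linear approximations appears in [1, 10].

The new ingredients are a projection that is repaired as the scaling changes (Lemma 7), and a procedure that enlarges a coordinate on most of the useful circuits at once, without knowing them (Theorem 8).

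Section 2 collects the facts we need on feasible problems. Section 3 describes the method and proves the technical lemmas. Section 4 analyzes the correction step, and Section 5 gives the iteration bound. Section 6 contains examples and Section 7 some closing remarks.

## 2. Feasible Newton step for IPMs

Products and quotients of vectors are taken entrywise, $e$ is the all-one vector, and $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$. We write $g_+$ and $g_-$ for the positive and negative parts of $g$. The norm $\|\cdot\|$ is Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. Logarithms are natural unless a base is shown. Put $\mathcal L=\ker A$.

### 2.1. Central path and circuits

If (P) and (D) are strictly feasible, then for each $\mu>0$ exactly one feasible triple satisfies $xs=\mu e$ [17]. It is called the $\mu$-center.

A nonzero vector of a subspace $\mathcal M$ is *elementary* if its support is minimal. Let $\mathrm{circ}(\mathcal M)$ be the largest size of such a support. This number is invariant under positive diagonal scaling. The circuits and cocircuits of $A$ are the supports of the elementary vectors of $\mathcal L$ and $\mathcal L^\perp$.

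**Lemma 1** (Rockafellar [14]). *Every $g\in\mathcal M$ is a sum of elementary vectors $g^a$ such that $g_+=\sum_a(g^a)_+$ and $g_-=\sum_a(g^a)_-$.*

### 2.2. Properties of the Newton step

Our centering step starts from a primal point alone. Given a primal feasible $x>0$, put $s=\mu/x$ and solve
$$A\Delta x=0,\qquad A^Ty^++s+\Delta s=c,\qquad s\Delta x+x\Delta s=0.\tag{2}$$
The full step gives $x^+=x+\Delta x$ and $s^+=s+\Delta s$.

**Lemma 2.** *Let $(x^\circ,y^\circ,s^\circ)$ be the $\mu$-center. If $\|x/x^\circ-e\|\le\frac12$, then $(x^+,y^+,s^+)$ is strictly feasible and $\frac34\mu e\le x^+s^+\le\mu e$.*

*Proof.* The vector $q=\Delta s/s=-\Delta x/x$ lies in $X^{-1}\mathcal L$. Since $s^+-s^\circ\in\mathcal L^\perp$, we have $q-(x/x^\circ-e)\in X\mathcal L^\perp$. So $q$ is an orthogonal projection of $x/x^\circ-e$, and $\|q\|\le\frac12$. Hence $x^+=x(e-q)$ and $s^+=s(e+q)$ are positive, with product $\mu(e-q^2)$. □

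## 3. Infeasible method with correction steps

As in [3, 15], we assume that some optimal triple $(x^*,y^*,s^*)$ satisfies $\|x^*+s^*\|_\infty\le\zeta$. A triple with $x,s\ge0$ is *$\varepsilon$-optimal* if $x^Ts$ and the norms of both residuals are at most $\varepsilon$.

Until Section 5 we assume $\mathrm{circ}(\mathcal L)\le k$, where $k\ge2$. We put $W=10n$.

### 3.1. Perturbed problems

We start from $x^0=s^0=\zeta e$ and $y^0=0$, with residuals $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $0<\nu\le1$, the problems $(\mathrm P_\nu)$ and $(\mathrm D_\nu)$ arise by replacing $b$ with $b-\nu r_b^0$ and $c$ with $c-\nu r_c^0$. They have the strictly feasible points
$$\hat x=\nu\zeta e+(1-\nu)x^*,\qquad \hat s=\nu\zeta e+(1-\nu)s^*.$$

Throughout, $\mu=\nu\zeta^2$. The method maintains the following property, which holds at the start:
$$(x,y,s)\text{ is strictly feasible for }(\mathrm P_\nu),(\mathrm D_\nu),\quad\text{and}\quad\tfrac12\mu e\le xs\le\mu e.\tag{3}$$

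### 3.2. Central path of the perturbed problems

The feasibility step uses the barrier update $\theta=\frac12$:
$$A\Delta^fx=\tfrac\nu2r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\tfrac\nu2r_c^0,\qquad s\Delta^fx+x\Delta^fs=0.\tag{4}$$
The vectors $x^f=x+\Delta^fx$ and $s^f=s+\Delta^fs$ satisfy the equations of the problems with parameter $\nu/2$, but they need not be positive. From now on, $(x^\circ,s^\circ)$ denotes the $(\mu/2)$-center of those problems.

**Lemma 3.** *If (3) holds, then $x/W\le x^\circ\le5nx$ and $\|\Delta^fx/x\|\le4n^{3/2}$.*

*Proof.* We have $\hat x^T\hat s=\nu^2n\zeta^2+\nu(1-\nu)\zeta e^T(x^*+s^*)\le n\mu$. From $(x-\hat x)^T(s-\hat s)=0$ we get
$$x^T\hat s+s^T\hat x=x^Ts+\hat x^T\hat s\le2n\mu.$$
With (3) this gives $\hat x\le4nx$ and $\hat s\le4ns$. Since $x^*\le\hat x$ and $s^*\le\hat s$, it also gives $x^Ts^*+s^Tx^*\le2n\mu$.

The points $\tilde x=(x+x^*)/2$ and $\tilde s=(s+s^*)/2$ are feasible for the parameter $\nu/2$, and $\tilde x^T\tilde s\le\frac34n\mu$. By orthogonality again,
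$$\tilde s^Tx^\circ+\tilde x^Ts^\circ=\tfrac12n\mu+\tilde x^T\tilde s\le\tfrac54n\mu.$$
Therefore $x^\circ\le5nx$ and $s^\circ\le5ns$. Then $x^\circ=\mu/(2s^\circ)\ge x/W$.

Now put $a=\frac\nu2(x^*-\zeta e)$ and $a'=\frac\nu2(s^*-\zeta e)$, so that $|a|\le2nx$ and $|a'|\le2ns$. Let $\Lambda=\mathrm{diag}(\sqrt{x/s})$ and $q=\Lambda^{-1}\Delta^fx=-\Lambda\Delta^fs$. By (4),
$$q-\Lambda^{-1}a\in\Lambda^{-1}\mathcal L,\qquad q+\Lambda a'\in\Lambda\mathcal L^\perp.$$
These two subspaces are orthogonal complements, so $\|q\|^2\le\|\Lambda^{-1}a\|^2+\|\Lambda a'\|^2\le8n^3\mu$. Finally, $\Delta^fx/x=q/\sqrt{xs}$. □

Let $h(t)=-\log t$ on $[1/W,W]$. Extend $h$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints, so that $W^{-2}\le h''\le W^2$. On the affine space $x^f/x+X^{-1}\mathcal L$ define
$$f(\xi)=\frac2\mu(xs^f)^T\xi+\sum_ih(\xi_i),\qquad G(\xi)=f(\xi)-\min f.$$

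**Lemma 4.** *If (3) holds, then $\xi^\circ=x^\circ/x$ minimizes $f$, and $G(x^f/x)\le W^6$. If $G(\xi)\le W^{-4}/8$, then $\|x\xi/x^\circ-e\|\le\frac12$.*

*Proof.* By Lemma 3, the entries of $\xi^\circ$ lie in $[1/W,W]$. So $\nabla f(\xi^\circ)=\frac2\mu x(s^f-s^\circ)$, which is orthogonal to $X^{-1}\mathcal L$. It follows that
$$\tfrac12W^{-2}\|\xi-\xi^\circ\|^2\le G(\xi)\le\tfrac12W^2\|\xi-\xi^\circ\|^2.$$
Lemma 3 gives $\|x^f/x-\xi^\circ\|\le9n^{3/2}\le W^2$, which proves the bound on $G(x^f/x)$. If $G(\xi)\le W^{-4}/8$, then $\|\xi-\xi^\circ\|\le1/(2W)$, and we divide by $\xi^\circ\ge e/W$. □

### 3.3. Description of the algorithm

The correction step is defined in Section 4.2. It multiplies $G$ by at most $1-\gamma/8$ until $G\le W^{-4}/8$, where
$$\gamma=(3600\log W)^{-2}.$$

**Algorithm 1**

> **Input:** bound parameter $\zeta$, accuracy $\varepsilon$, circuit bound $k$.
>
> Set $x=s=\zeta e$, $y=0$, $\nu=1$.
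>
> **While** $\nu\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}>\varepsilon$:
>
> 1. *Feasibility step.* Solve (4), form $f$, and set $\xi=x^f/x$.
> 2. *Correction steps.* Apply $\lceil88\gamma^{-1}\log W\rceil$ correction steps to $\xi$.
> 3. *Update.* Set $\nu:=\nu/2$ and $\mu:=\nu\zeta^2$.
> 4. *Centering step.* Take the full step (2) for $(\mathrm P_\nu)$ and $(\mathrm D_\nu)$ from the point $x\xi$. Call the result $(x,y,s)$.

All matrices below have order $N=O(n\log W)$. An *inner iteration* consists of one linear system (possibly with several right-hand sides) or a bounded number of matrix products, together with $O(N^2)$ scalar operations. We work in exact real arithmetic, with $\exp$, $\log$ and square roots available.

### 3.4. Some technical lemmas

The first lemma is a form of the multiplicative weights method [4]. The weights on the constraints only increase, and this allows a single loop to control all rows. We write $Y_i$ for row $i$ of a matrix $Y$.

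**Lemma 5.** *Let $\mathcal A:\mathbb R^{N\times l}\to\mathbb R^{N'\times l}$ be linear and let $B\in\mathbb R^{N'\times l}$. Suppose that a given matrix $E\ge0$ satisfies*
$$\|(\mathcal AU)_i\|_1\le\sum_aE_{ia}\|U_a\|_1\quad\text{for all }U\text{ and }i,$$
*and that $\|E\|_\infty,\|B\|_\infty\le\Gamma$. Let $\mathcal D$ be the set of $U$ in which each row lies in the convex hull of its own list of $2l$ given vectors of $\ell_1$-norm at most $1$. For $0<\delta\le\Gamma$, put*
$$T=\lceil32(\Gamma/\delta)^2\log^2(2N')\log(2l)\rceil.$$
*With at most $T$ evaluations of $\mathcal A$ and of its adjoint, one finds either*

*(a) $U\in\mathcal D$ with $\|\mathcal AU-B\|_\infty\le\delta$, or*

*(b) $Y$ with $\langle Y,\mathcal AU-B\rangle>0$ for all $U\in\mathcal D$.*

*Proof.* Put $\beta=\sqrt{2\log(2l)/T}$, $\alpha=1/(2\Gamma\sqrt{2T\log(2l)})$ and $\omega^1=e$. In step $t$ let $q^t=E^T\omega^t$. Rows with $q^t_a=0$ do not influence $\mathcal A$ and can be ignored. We choose $U^t\in\mathcal D$ by the rule given below, and set
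$$\rho_i^t=\|(\mathcal AU^t-B)_i\|_1,\qquad Y_i^t=\omega_i^t\,\mathrm{sign}(\mathcal AU^t-B)_i,\qquad\omega^{t+1}=\omega^t(e+\alpha\rho^t).$$
Then $\rho^t_i\le2\Gamma\le1/\alpha$, and
$$\langle Y^t,\mathcal AU^t-B\rangle=(e^T\omega^{t+1}-e^T\omega^t)/\alpha.\tag{5}$$

The *loss* in step $t$ of a vector $v$ in the list of row $a$ is $\langle(\mathcal A^*Y^t)_a,v\rangle$. Its absolute value is at most $q_a^t$. Let $U_a^t$ be the average of that list with weights proportional to $\exp(-\beta_tL_{t-1}(v))$. Here $\beta_t=\beta/q_a^t$, and $L_{t-1}(v)$ is the total loss of $v$ before step $t$.

The rates $\beta_t$ do not increase. The function
$$\Phi_t(\lambda)=-\frac1\lambda\log\Big(\frac1{2l}\sum_ve^{-\lambda L_t(v)}\Big)$$
is nonincreasing in $\lambda$, by the power mean inequality. By Hoeffding's lemma, the loss of $U_a^t$ is at most $\Phi_t(\beta_t)-\Phi_{t-1}(\beta_t)+\beta q_a^t/2$. Summing, the total loss of row $a$ up to step $t\le T$ exceeds $\min_vL_t(v)$ by at most
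$$q_a^t\big(\log(2l)/\beta+\beta T/2\big)=q_a^t\sqrt{2T\log(2l)}.$$
Since $e^Tq^t\le\Gamma e^T\omega^t$, we obtain for every $U\in\mathcal D$
$$\sum_{j\le t}\langle Y^j,\mathcal A(U^j-U)\rangle\le\frac{e^T\omega^t}{2\alpha}.\tag{6}$$

Stop at the first $t\le T$ with $e^T\omega^{t+1}>2N'$, if there is one. The right side of (6) is then at most $N'/\alpha$, while the terms (5) add up to more than $N'/\alpha$. So $Y=\sum_{j\le t}Y^j$ satisfies (b).

Otherwise $\omega_i^{T+1}\le2N'$ for all $i$. As $\log(1+r)\ge r/2$ on $[0,1]$, we get $\sum_t\rho_i^t\le2\log(2N')/\alpha\le\delta T$. The average of the $U^t$ then satisfies (a). □

For the rest of this subsection, $\mathcal M\subseteq\mathbb R^N$ is a subspace with $\mathrm{circ}(\mathcal M)\le\kappa$, where $N\ge2$ and $\kappa\ge1$. We write $|Q|$ for the entrywise absolute value of $Q$.

**Lemma 6.** *If $Q$ is the orthogonal projection onto $\mathcal M$, then $|Q|$ has spectral norm at most $\kappa$.*

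*Proof.* We may assume $\mathcal M\ne\mathbb R^N$. Write $\mathcal M=\ker C$, where $C$ has full row rank. For a basis $S$ of the columns of $C$, let $p_S=\det(C_S)^2/\det(CC^T)$. By the Cauchy–Binet formula, the $p_S$ sum to one, and the least-norm solution of any system $Cg=r$ is the $p_S$-average of its basic solutions (cf. [2]).

We apply this to the columns of $I-Q$ and use Cramer's rule. For $i\ne j$ this gives
$$|Q_{ij}|\le\sum_S\sqrt{p_S\,p_{S-i+j}},$$
where the sum runs over the bases $S$ with $i\in S$ and $j\notin S$ for which $S-i+j$ is a basis.

For fixed $S$ and $j$, the indices $i$ that occur form a circuit together with $j$. So there are at most $\kappa-1$ of them. The map $(S,i,j)\mapsto(S-i+j,j,i)$ permutes the triples. Hence, for $u\ge0$,
$$\sum_{i\ne j}|Q_{ij}|u_iu_j\le\sum_{(S,i,j)}\frac{p_Su_j^2+p_{S-i+j}u_i^2}2=\sum_{(S,i,j)}p_Su_j^2\le(\kappa-1)\|u\|^2.$$
The diagonal of $Q$ contributes at most $\|u\|^2$. □

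A *good projection for* $z>0$ is a projection $Q$ onto $Z^{-1}\mathcal M$, not necessarily orthogonal, with $\|Q\|_\infty\le3\kappa$.

**Lemma 7.** *(i) In $O(1)$ inner iterations one finds a vector $z$ with $e\le z\le2\sqrt Ne$ and a good projection for it.*

*(ii) Given a good projection for $z$, and a vector $z'$ with $z/2\le z'\le2z$, one finds a good projection for $z'$ in $O(\kappa^4\log^3N)$ inner iterations.*

*Proof.* For $w>0$, let $Q_w$ be the orthogonal projection onto $\mathrm{diag}(w)\mathcal M$, and put
$$\phi(w)=\big(I-|Q_w|/(2\kappa)\big)^{-1}e.$$
By Lemma 6 and the Neumann series,
$$e\le\phi(w)\le2\sqrt Ne,\qquad|Q_w|\,\phi(w)\le2\kappa\,\phi(w).\tag{7}$$
For (i), take $z=\phi(e)$ and $Q=Z^{-1}Q_eZ$.

The map $\phi$ is continuous and sends the cube $[1,2\sqrt N]^N$ into itself. By Brouwer's theorem it has a fixed point $w$. By (7), the matrix $\mathrm{diag}(w)^{-1}Q_w\,\mathrm{diag}(w)$ is a projection onto $\mathcal M$ of $\infty$-norm at most $2\kappa$. The same argument applies to $\mathcal M'=\mathrm{diag}(z')^{-1}\mathcal M$. So there is a projection $Q^*$ onto $\mathcal M'$ with $\|Q^*\|_\infty\le2\kappa$. We use only its existence.

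For (ii), conjugate the given projection by $\mathrm{diag}(z/z')$. This gives a projection $Q$ onto $\mathcal M'$ with $\|Q\|_\infty\le12\kappa$. Apply Lemma 5 with
$$\mathcal AU=U-QU(I-Q),\qquad B=Q/(2\kappa),\qquad\delta=\tfrac12,$$
and with all rows of $U$ ranging over the unit $\ell_1$-ball. We may take $E=I+(1+12\kappa)|Q|$ and $\Gamma=O(\kappa^2)$.

Since $QQ^*=Q^*$ and $Q^*Q=Q$, the matrix $Q^*/(2\kappa)\in\mathcal D$ solves $\mathcal AU=B$. So case (b) cannot occur. For the matrix $U$ of case (a), put
$$Q'=Q+2\kappa QU(I-Q).$$
The range of $Q'$ lies in $\mathcal M'$, and $Q'$ fixes $\mathcal M'$ pointwise. Also $Q'=2\kappa\,(U-(\mathcal AU-B))$, so $\|Q'\|_\infty\le3\kappa$. □

## 4. Analysis of the correction step

### 4.1. Raising one coordinate

The next result is the core of the paper. It maximizes one coordinate over a polytope approximately. The cost is only polylogarithmic in the asymmetry $M$ of the polytope about the starting point.

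**Theorem 8.** *Let $\mathcal M\subseteq\mathbb R^N$ satisfy $\mathrm{circ}(\mathcal M)\le\kappa$, with $N\ge2$ and $\kappa\ge1$. Suppose that*
$$\mathcal P=\{z\in e+\mathcal M:z\ge0\}\subseteq[0,M]^N,$$
*where $M\ge\max\{N,4\}$ is given. In $O(\kappa^5\log^8M)$ inner iterations one finds $z\in\mathcal P$ with*
$$z_1\ge(120\log2M)^{-2}\max_{z'\in\mathcal P}z_1'.$$

*Proof.* Put
$$R=\lceil36\kappa\log2M\rceil,\qquad J=\lceil6\log2M\rceil,\qquad\eta=\frac1{4JR},\qquad u=(1/\kappa,1,\dots,1)^T.$$
Starting at $z=e$, we perform $R$ rounds. The output is the visited point with the largest first coordinate.

*One round.* Let $Q$ be a good projection for the current point $z$. Let $\lambda$ be the first unit vector $e_1$, let $H=\emptyset$, and let $\bar d=0$. Repeat the following step $J$ times, or until $\lambda=0$.

Apply Lemma 5 with $l=1$, $\delta=\eta$ and $\Gamma=4\kappa$ to the system
$$(I-Q)d=0,\qquad\frac{\lambda^Td}{\lambda^Tu}=\frac12,$$
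on the box $\mathcal D=\{d:-\eta e\le d\le u\}$. Here $E$ is the entrywise absolute value of the coefficient matrix.

In case (a) we obtain $d\in\mathcal D$ with $\|d-Qd\|_\infty\le\eta$ and $\lambda^Td\ge\frac38\lambda^Tu$. Let $S=\{i:d_i\ge u_i/4\}$. Then $\sum_{i\in S}\lambda_iu_i\ge\frac16\lambda^Tu$. Add $Qd$ to $\bar d$, add $S$ to $H$, and set $\lambda_i=0$ for $i\in S$.

In case (b) we obtain $Y=(Y',Y_0)$, where $Y_0$ belongs to the last equation. Taking $d=0$ shows that $Y_0<0$. Put
$$v=\frac{\lambda^Tu}{|Y_0|}(I-Q)^TY'\in(Z^{-1}\mathcal M)^\perp.$$
Then $(\lambda-v)^Td<\frac12\lambda^Tu$ on $\mathcal D$. Maximizing over $\mathcal D$ gives
$$u^T(\lambda-v)_++\eta\,e^T(v-\lambda)_+<\tfrac12\lambda^Tu.\tag{8}$$
Replace $\lambda$ by $(\lambda-v)_+$.

At the end of the round, replace $z$ by $z(e+\bar d)$.

*The iterates.* Each vector $Qd$ lies in $Z^{-1}\mathcal M$ and between $-2\eta e$ and $2e$. Its entries in $S$ are at least $u_i/4-\eta$. Since $2\eta J=1/(2R)$ and $R\ge4\kappa$, we get
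$$-\frac e{2R}\le\bar d\le2Je,\qquad\bar d_i\ge\frac{u_i}8\quad(i\in H).$$
So all iterates lie in $\mathcal P$. They satisfy $z\ge e/2$, because $(1-1/(2R))^R\ge\frac12$.

Suppose that $i\in H$ in $n_i$ of the rounds. Then $\frac12(1+u_i/8)^{n_i}\le M$, and hence
$$n_i\le\frac{9\log2M}{u_i}.$$
A circuit has at most $\kappa$ elements, and $u_i=1$ for $i\ne1$. Therefore *the support of any fixed elementary vector meets $H$ in at most $18\kappa\log2M\le R/2$ rounds.*

*A certificate for each round.* In both cases $\lambda$ stays nonnegative, and $\lambda^Tu$ is multiplied by at most $5/6$. Its initial value is $1/\kappa$. So at the end of the round,
$$\|\lambda\|_1\le\kappa\lambda^Tu\le(5/6)^J\le1/(2M).$$
Let $\lambda^H\ge0$ be the sum of the parts removed from $\lambda$ in case (a). It is supported on $H$. Let $\sigma\ge0$ be the sum of the vectors $(v-\lambda)_+$ that occur in case (b). By (8),
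$$\|\sigma\|_1\le\frac1{2\eta\kappa}\sum_{j\ge0}(5/6)^j=\frac3{\kappa\eta}.$$
In case (b) we have $\lambda=(\lambda-v)_+-(v-\lambda)_++v$. By induction over the steps,
$$e_1\in\lambda+\lambda^H-\sigma+(Z^{-1}\mathcal M)^\perp,$$
where $z$ is the point at the start of the round. Consequently, every $g\in\mathcal M$ that vanishes on $H$ satisfies
$$\frac{g_1}{z_1}\le\lambda^T\frac{g_+}z+\sigma^T\frac{g_-}z.\tag{9}$$

*Comparison with an optimum.* Let $z^*$ maximize the first coordinate over $\mathcal P$. Write $z^*-e=\sum_ag^a$ as in Lemma 1. Then $g_1^a\ge0$, $\sum_a(g^a)_-\le e$ and $\sum_a(g^a)_+\le Me$.

Each $g^a$ vanishes on $H$ in at least half of the rounds. So there is a round in which the vectors $g^a$ that vanish on $H$ satisfy $\sum g_1^a\ge(z_1^*-1)/2$. We sum (9) over these vectors and use $z\ge e/2$:
$$\frac{z_1^*-1}{2z_1}\le2M\|\lambda\|_1+2\|\sigma\|_1\le\frac7{\kappa\eta}.$$
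The first coordinate of the output is at least $\max\{1,z_1\}$. So $z_1^*$ is at most $15/(\kappa\eta)$ times that coordinate. Since $J\le6.5\log2M$ and $R\le36.5\kappa\log2M$,
$$\frac{15}{\kappa\eta}=\frac{60JR}\kappa\le(120\log2M)^2.$$

*Cost.* There are at most $RJ=O(\kappa\log^2M)$ calls of the above kind to Lemma 5. Each takes $O((\kappa/\eta)^2\log^2N)=O(\kappa^4\log^6M)$ inner iterations.

A good projection for $z=e$ is obtained from Lemma 7(i) and $O(\log N)$ uses of Lemma 7(ii). After each round, $O(\log J)$ further uses of Lemma 7(ii) give a good projection for the new point. These costs are also within the stated bound. □

### 4.2. Decrease of the barrier function

We now define the correction step at a point $\xi$ with $G=G(\xi)\le W^6$. Write
$$f(\xi+d)-f(\xi)=\sum_i\varphi_i(d_i),\qquad d\in X^{-1}\mathcal L,$$
where $\varphi_i(t)=\frac2\mu x_is_i^ft+h(\xi_i+t)-h(\xi_i)$. Put
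$$D_i(t)=t\varphi_i'(t)-\varphi_i(t)=\int_0^tr\varphi_i''(r)\,dr.$$
On each side of $0$ this function increases with $|t|$, and $\frac12W^{-2}t^2\le D_i(t)\le\frac12W^2t^2$. For $d^*=\xi^\circ-\xi$, optimality gives $\sum_id_i^*\varphi_i'(d_i^*)=0$. Hence
$$\sum_iD_i(d_i^*)=G.\tag{10}$$

Let $K$ be the least integer with $(5/4)^{K-1}\ge W^{12}$. Then $K=O(\log W)$ and $K\le W^3/4$. Put $t_{i,0}=0$. For $a=1,\dots,K$, find points $t_{i,a}>0>t_{i,-a}$ with
$$(5/4)^{a-1}W^{-6}\le D_i(t_{i,\pm a})\le\tfrac65(5/4)^{a-1}W^{-6}.$$
This takes $O(\log W)$ bisection steps. The points increase with their second index, and $W^{-4}\le|t_{i,\pm a}|\le2W^4$.

We use variables $\pi_{i,a}$ for $|a|\le K$, and one more variable $\pi_0$. Define
$$d_i(\pi)=\sum_a\pi_{i,a}t_{i,a},\qquad F(\pi)=\sum_{i,a}\pi_{i,a}\varphi_i(t_{i,a}).$$
Let $\Pi$ be the polytope of all $(\pi_0,\pi)\ge0$ with
$$\sum_a\pi_{i,a}=1\ \ (1\le i\le n),\qquad d(\pi)\in X^{-1}\mathcal L,\qquad\pi_0=W^{-15}-F(\pi).\tag{11}$$
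It has $N=n(2K+1)+1$ variables. By Jensen's inequality, every point of $\Pi$ satisfies
$$-G\le f(\xi+d(\pi))-f(\xi)\le W^{-15}-\pi_0.\tag{12}$$

**Lemma 9.** *The solution space $\mathcal N$ of the homogeneous version of (11) satisfies $\mathrm{circ}(\mathcal N)\le4k$.*

*Proof.* First omit $\pi_0$ and the last equation, and let $\pi$ be elementary in the resulting space $\mathcal N'$.

Suppose that three entries of $\pi$ with the same index $i$ are nonzero. These positions support a nonzero vector with zero sum and $d_i=0$. So the support of $\pi$ has at most $3\le2k$ elements.

Otherwise each $i$ has zero or two nonzero entries, and $d_i(\pi)\ne0$ exactly in the second case. An elementary vector of $X^{-1}\mathcal L$ within the support of $d(\pi)$ lifts to a vector of $\mathcal N'$ on at most $2k$ of these positions. So $\mathrm{circ}(\mathcal N')\le2k$.

Now let $(\pi_0,\pi)$ be elementary in $\mathcal N$, and decompose $\pi$ in $\mathcal N'$ by Lemma 1. If $\pi_0\ne0$, any one term shows that the support has at most $2k+1$ elements. If $\pi_0=0$, then either $F$ vanishes on some term, or it has opposite signs on two terms. In the latter case $F$ vanishes on a positive combination of the two, and this combination is nonzero. So the support has at most $4k$ elements. □

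Next we give a positive point $(\bar\pi_0,\bar\pi)$ of $\Pi$. Put $\bar\pi_{i,a}=W^{-25}/|t_{i,a}|$ for $a\ne0$, and determine the other entries from (11). Then $d(\bar\pi)=0$ and $\bar\pi_{i,0}\ge\frac12$. The linear parts of the $\varphi_i$ cancel in $F(\bar\pi)$, so
$$0\le F(\bar\pi)\le\sum_{i,a}W^{-25}\cdot\tfrac12W^2|t_{i,a}|\le2nKW^{-19}\le\tfrac12W^{-15}.$$
Hence $\bar\pi_0\ge\frac12W^{-15}$.

On $\Pi$ we have $\pi_{i,a}\le1$, and $\pi_0\le2W^6$ by (12). After each variable is divided by its value at $(\bar\pi_0,\bar\pi)$, the polytope therefore satisfies the assumptions of Theorem 8 with $\kappa=4k$ and $M=2W^{29}$. Since $2M\le W^{30}$, we have $(120\log2M)^{-2}\ge\gamma$.

**Correction step.** Apply Theorem 8 with $\pi_0$ as the first coordinate, and let $(\pi_0,\pi)$ be the result. Replace $\xi$ by $\xi+d(\pi)$ if this decreases $f$.

**Lemma 10.** *A correction step takes $O(k^5\log^8W)$ inner iterations and never increases $G$. If $W^{-4}/8\le G\le W^6$, it multiplies $G$ by at most $1-\gamma/8$.*

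*Proof.* Only the last statement needs an argument. By (10), each $d_i^*$ lies between two consecutive grid points $t$ and $t'$, where $|t|<|t'|$. Let $\pi^*$ represent each $d_i^*$ as a convex combination of these two points.

The error of linear interpolation of $\varphi_i$ between $t$ and $t'$ is an integral of $\varphi_i''(r)$ against a kernel that is bounded by $|r-t|\le|r|$. So this error is at most $D_i(t')-D_i(t)$.

If $t\ne0$, then $D_i(t')\le\frac32D_i(t)$, and the error is at most $\frac12D_i(d_i^*)$. If $t=0$, it is at most $\frac65W^{-6}$. Using (10) again,
$$F(\pi^*)\le-G+\tfrac12G+\tfrac65nW^{-6}\le-\tfrac14G.$$
So $\Pi$ contains a point with first coordinate at least $G/4$, and Theorem 8 returns $\pi_0\ge\gamma G/4$.

For $W\ge10$ we have $W^{-15}\le\gamma W^{-4}/64\le\gamma G/8$. By (12), $f$ decreases by at least $\gamma G/8$. □

## 5. Iteration bound

**Theorem 11.** *Suppose that (P) and (D) have an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$. Let $k\ge2$, and suppose that all circuits of $A$, or all cocircuits of $A$, have at most $k$ elements. In the second case, let Algorithm 1 be run with the roles of $x$ and $s$ exchanged. Then, in exact real arithmetic, the algorithm finds an $\varepsilon$-optimal solution in at most*
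$$\max\Big\{0,\ \Big\lceil\log_2\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}\varepsilon\Big\rceil\Big\}$$
*main iterations. Each main iteration consists of*
$$O\big(k^5\log^{11}(10n)\big)$$
*inner iterations, and each inner iteration takes $O(n^3\log^3(10n))$ operations. The implied constants are absolute.*

*Proof.* Suppose first that the circuits are short, and that (3) holds at the start of a main iteration. By Lemma 4, $G\le W^6$ after the feasibility step. By Lemma 10, the correction steps bring $G$ down to at most $W^{-4}/8$, because
$$W^6(1-\gamma/8)^{88\gamma^{-1}\log W}\le W^{-5}\le W^{-4}/8.$$
By Lemma 4, the point $x\xi$ is positive and satisfies the hypothesis of Lemma 2 for the updated problems. So the centering step restores (3).

Under (3), the residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le\nu n\zeta^2$. Since $\nu$ is halved each time, the bound on the main iterations follows. Each of them has two Newton steps and $O(\log^3W)$ correction steps, so Lemma 10 gives the number of inner iterations. The cost of an inner iteration follows from $N=O(n\log W)$.

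Finally, feasibility for the perturbed problems means that $x\in\hat x+\mathcal L$ and $s\in\hat s+\mathcal L^\perp$, with $y$ determined by $s$. This description, the starting point and the assumption on $\zeta$ are unchanged when $(x,\mathcal L)$ and $(s,\mathcal L^\perp)$ are exchanged. This proves the case of short cocircuits. □

The value of $k$ need not be known. The analysis of a main iteration uses only (3), and (3) can be checked. So one can try $k=2,4,8,\dots$ in both versions of the algorithm, and abandon a trial when it breaks down or does not restore (3). The failed trials form a geometric series and change only the constant.

## 6. Examples

We have not implemented the method, and its constants are large. We give instead two classes of problems in which $k$ can be much smaller than the rank.

**Block-angular problems.** Let $A$ have $r$ linking rows, and otherwise be block diagonal with at most $q$ rows in each block. The restriction of a vector in $\mathcal L$ to one block satisfies the rows of that block. Among $r+1$ such nonzero restrictions, some nontrivial combination satisfies the linking rows as well. So a circuit meets at most $r+1$ blocks.

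The columns of these blocks have rank at most $r+(r+1)q$. Hence we may take $k=(r+1)(q+1)$, whatever the number of blocks and columns.

**Scenario trees with a scalar state.** Let (D) be a multistage problem on a tree of height $T$, with arbitrary branching. Each node has one state variable and at most $q$ local variables. Each inequality belongs to a node, and involves only the variables of that node and the state of its parent. Then we may take
$$k=(2T+1)(q+3).$$

To see this, let $g\in\mathcal L$ be elementary, and let $g^v$ be its restriction to the inequalities of the subtree at $v$. Let $w$ be the lowest node with $g=g^w$. For a node $v$ strictly below $w$, the vector $Ag^v$ vanishes except in the row of the parent's state. Call that entry $\alpha_v$. If $g^v\ne0$, then $\alpha_v\ne0$, by the minimality of $g$ and the choice of $w$.

Suppose that two siblings $v$ and $v'$ both carry nonzero parts of $g$. Then $g^v/\alpha_v-g^{v'}/\alpha_{v'}\in\mathcal L$, so these two parts make up the whole support of $g$. It follows that $g$ is supported on at most two downward paths from $w$, and so on at most $2T+1$ nodes. The columns of one node have rank at most $q+2$, so a circuit contains at most $q+3$ of them. This proves the claim.

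For example, take a complete binary tree with fixed $q$, exactly $q$ local variables per node, and a fixed number, at least $q+2$, of inequalities per node. Then $m$ and $n-m$ are both of order $n$, and the treedepth is in general of order $\log n$. The bounds of [11, 21] give about $\sqrt n$ iterations per digit, and (1) gives order $n$. Theorem 11 gives $O(\log^{16}n)$.

## 7. Concluding remarks

We kept the starting point, the perturbed problems and the assumption on $\zeta$ used in [3, 15]. By adding correction steps, we replaced the factor $n$ in the iteration bound by a polynomial in the circuit size and $\log n$. Short circuits enter the analysis twice. They guarantee projections of small $\infty$-norm, and they limit the number of rounds in which the enlarged coordinates can meet a given circuit.

We do not expect the exponent $5$ to be optimal. A factor $k^4$ comes from the $\delta^{-2}$ rate in Lemma 5, and a version of that lemma with rate $\delta^{-1}$ would lower the exponent to $3$. It remains open whether $\tilde O(\sqrt k)$ iterations per digit suffice for every matrix, and whether a bound polynomial in $k$ and $\log n$ can be reached with Newton steps alone.
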